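# Approximate Conditional Independence in Transelliptical Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A missing edge in a transelliptical graphical model means conditional independence only when the model is nonparanormal. We determine how much is lost otherwise. Suppose that $C$ separates $A$ from $B$ and that $m$ of the $d$ variables lie in none of these sets. The conditional mutual information then tends to zero uniformly over the transelliptical family if and only if $\min(|A|,|B|)=o(\min(|C|,m))$. We find its worst-case value up to absolute constants. For conditioning on all remaining variables, we give a necessary and sufficient condition on the radial variable for the pairwise Markov property to hold asymptotically in total variation. Normal scale mixtures satisfy it with error at most $2/(\pi e(d-3))$, and every fixed mixing density attains this constant in the limit. Finally, for sparse concentration matrices of bounded $L_1$ norm, the Kendall's tau version of CLIME estimates a fully nonparametric measure of conditional dependence at the minimax rate.

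## 1 Introduction

We study what can be concluded from an estimated high dimensional graph. Let $X=(X_1,\dots,X_d)^T$ be a random vector and $G$ an undirected graph on $\{1,\dots,d\}$. Ideally, $X_A$ and $X_B$ are independent given $X_C$ whenever $C$ separates $A$ from $B$. For Gaussian and nonparanormal distributions [17], the support of the latent concentration matrix has this property.

Liu, Han and Zhang [16] showed that ranks recover this support at the parametric rate over the much larger transelliptical family, which allows tail dependence. They also identified a price: the graph records only the conditional uncorrelatedness of latent variables. The same caveat applies to elliptical and $t$ graphical models [21, 9]. It cannot be removed exactly, since conditional independence in an elliptical distribution forces normality [13, 2, 19]. Later work developed inference for the edge parameters [3] and described which conditional covariances vanish at a missing edge [19].

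In this paper, we measure that price and show when it disappears. Write $a,b,c$ for the sizes of $A,B,C$, let $m=d-a-b-c$, and put

$$\Phi(a,b,c):=\frac12\log\frac{(a+c)(b+c)}{c\,(a+b+c)} .\tag{1}$$

Theorem 3.1 shows that the largest conditional mutual information compatible with separation is of order $\Phi(a,b,c)+\Phi(a,b,m)$. For two single variables this is of order $c^{-2}+m^{-2}$. No density, moment or mixture assumption is placed on the radial variable. When $m=0$ some condition is needed, and Theorem 3.3 identifies it for pairs. For normal scale mixtures with a fixed mixing density, Theorem 3.2 gives a universal answer: a missing edge carries asymptotically the information of a Gaussian edge with partial correlation $1/d$.

These results give the estimator of [16] a nonparametric target, and Theorem 5.1 shows that it estimates this target at the minimax rate. For normal scale mixtures the rate is $\sqrt{(\log d)/n}+1/d$. The second term is the whole cost of the weaker graph, and it is negligible when $n=o(d^2\log d)$.

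## 2 Background on Transelliptical Distributions

A random vector $Y\in\mathbb R^d$ is *spherical* if it is a uniform unit vector multiplied by an independent radial variable $\xi>0$.

**Definition 2.1 (transelliptical distribution [16]).** Let $\Sigma$ be a positive definite correlation matrix and let $f_1,\dots,f_d$ be strictly increasing. We write $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$ if $Z:=(f_j(X_j))_{j\le d}$ is distributed as $\Sigma^{1/2}Y$. Put $\Theta:=\Sigma^{-1}$ and $\Gamma_{jk}:=-\Theta_{jk}/\sqrt{\Theta_{jj}\Theta_{kk}}$. The graph $G$ joins $j\neq k$ when $\Gamma_{jk}\ne0$.

**Definition 2.2 (extendibility).** For $d\le D<\infty$, let $\mathcal G_D$ be the set of laws of the first $d$ coordinates of spherical vectors in $\mathbb R^D$. Let $\mathcal G_\infty$ be the set of *normal scale mixtures*, that is, laws of $Wg$ with $g\sim N_d(0,I)$ and an independent $W>0$.

These classes decrease in $D$, and $\mathcal G_d$ contains every spherical law. The multivariate $t$ laws belong to $\mathcal G_\infty$.

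Let $P$ be the law of $(X_A,X_B,X_C)$. Let $\tilde P$ have the same $(X_A,X_C)$ and $(X_B,X_C)$ marginals, with $X_A$ and $X_B$ independent given $X_C$. We measure conditional dependence by

$$I(X_A;X_B\mid X_C):=\mathrm{KL}(P\,\|\,\tilde P),\qquad \beta(X_A;X_B\mid X_C):=\mathrm{TV}(P,\tilde P).$$

Both vanish exactly under conditional independence, and neither changes when $X$ is replaced by $Z$.

We write $h$ for differential entropy, $H$ for Shannon entropy and $|\cdot|$ for the Euclidean norm of a vector. The letter $K$ denotes positive absolute constants that may change from line to line. We use three classical facts.

First, a rotation invariant law on $\mathbb R^2$ with independent coordinates is $N_2(0,\sigma^2I)$ for some $\sigma\ge0$ (Maxwell's theorem; see [8]).

Second, the chain rule gives

$$I(U_1;U_2\mid Q)+I(J;U_1\mid U_2,Q)=I(U_1;U_2\mid Q,J)+I(J;U_1\mid Q).\tag{2}$$

Thus conditioning on a discrete $J$ changes $I(U_1;U_2\mid Q)$ by at most $H(J\mid Q)$.

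Third, let $\psi$ be the digamma function. The variable $\log(\chi_k^2/k)$ has mean $O(1/k)$, and its $j$th cumulant is $\psi^{(j-1)}(k/2)=O(k^{1-j})$ for $j\ge2$. Its $p$th absolute moment is therefore $O(k^{-p/2})$ for each $p$.

## 3 Markov Properties of Transelliptical Graphical Models

Throughout, $A,B,C$ are disjoint nonempty index sets of sizes $a,b,c$. Since $Y$ is exchangeable, we may define

$$\Delta(a,b,c):=I(Y_A;Y_B\mid Y_C),\qquad \iota(c):=\Delta(1,1,c).$$

### 3.1 Reduction to Two Coordinates

The first lemma separates the roles of $\Sigma$ and $\xi$. Its unconditional version is known [10, 5, 1].

**Lemma 3.1.** Let $I_\Sigma(A;B\mid C)$ be the conditional mutual information under $N_d(0,\Sigma)$. Then

$$I(X_A;X_B\mid X_C)=I_\Sigma(A;B\mid C)+\Delta(a,b,c),\qquad \Delta(a,b,c)=\sum_{i=0}^{a-1}\sum_{j=0}^{b-1}\iota(c+i+j).\tag{3}$$

If $C$ separates $A$ from $B$ in $G$, then $I_\Sigma(A;B\mid C)=0$ and $\beta(X_A;X_B\mid X_C)=\beta(Y_A;Y_B\mid Y_C)$.

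*Proof.* For $S\in\{A,B,A\cup B\}$, put $R_S=Z_S-\Sigma_{SC}\Sigma_{CC}^{-1}Z_C$ and $\Sigma_{S\cdot C}=\Sigma_{SS}-\Sigma_{SC}\Sigma_{CC}^{-1}\Sigma_{CS}$. By rotation invariance, $(\Sigma_{CC}^{-1/2}Z_C,\ \Sigma_{S\cdot C}^{-1/2}R_S)$ has the law of $(Y_C,Y_S)$. Hence

$$h\big(R_S/|\Sigma_{CC}^{-1/2}Z_C|\ \big|\ Z_C\big)=\tfrac12\log\det\Sigma_{S\cdot C}+h\big(Y_S/|Y_C|\ \big|\ Y_C\big).$$

The last entropy is at most the unconditional one, which is that of a scaled $t$ law and is finite. If $|S|+c<d$, it is also bounded below. Indeed, given $\xi$ as well, we obtain a projection of the uniform law on a sphere, with a scale whose logarithm is integrable. So the entropies for $A$ and $B$ are finite. Adding them and subtracting the entropy for $A\cup B$, which may be $-\infty$, gives the first identity. The second follows from the chain rule and exchangeability.

Under separation, the Gaussian Markov property makes $\Sigma_{(A\cup B)\cdot C}$ block diagonal. Given $Z_C$, the vectors $Z_A$ and $Z_B$ are then separate invertible affine images of $Y_A$ and $Y_B$. This proves the last claim. ∎

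It remains to control $\iota(c)$ for an arbitrary radial law. We do so with a representation in which that law enters only as side information about a variable of known distribution.

Let the law of $Y$ lie in $\mathcal G_D$, let $1,2\notin C$, and suppose $m:=D-c-2\ge1$. Put

$$Q:=|Y_C|^2,\qquad U:=\sqrt{c/Q}\,(Y_1,Y_2).$$

The direction of $Y_C$ is independent of $(U,Q)$. Hence $\iota(c)=I(U_1;U_2\mid Q)$, and likewise for $\beta$. Moreover,

$$U=\sqrt F\,N,\qquad F\overset{d}{=}\frac{\chi^2_{m+2}/(m+2)}{\chi^2_c/c},\qquad N\text{ is independent of }(F,Q).\tag{4}$$

Here the two $\chi^2$ variables are independent, and $N$ consists of two coordinates of a uniform point on the sphere of radius $\sqrt{m+2}$ in $\mathbb R^{m+2}$. To obtain (4), take $F=c(\zeta^2-Q)/((m+2)Q)$, where $\zeta$ is the radius of the $D$-dimensional extension. For $D=\infty$, take $F=c/|g_C|^2$ and $N=(g_1,g_2)$.

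**Lemma 3.2.** Let $c\ge1$, $1\le m\le\infty$ and $\varepsilon:=1/c+1/m$. Suppose (4) holds, with any joint distribution of $F$ and $Q$. Put

$$\kappa:=\tfrac12\mathrm{Var}(\log F\mid Q)-\tfrac1m .$$

Then

$$\Big|I(U_1;U_2\mid Q)-\tfrac12\mathbb E\kappa^2\Big|\le K\varepsilon^{5/2},\qquad\Big|\beta(U_1;U_2\mid Q)-\tfrac{2}{\pi e}\mathbb E|\kappa|\Big|\le K\varepsilon^{3/2}.$$

In particular, $I(U_1;U_2\mid Q)\le K\varepsilon^2$.

*Proof.* Put $L=\log F$. Then $\mathbb E|L|^p=O(\varepsilon^{p/2})$ for each $p$, so $\mathbb E\kappa^2\le K\varepsilon^2$. With $t=|x|^2$, the density of $N$ is

$$p_m(x)=\frac{m}{2\pi(m+2)}\Big(1-\frac{t}{m+2}\Big)^{m/2-1}\quad\text{on }\{t<m+2\}.$$

For $m=\infty$ it is the standard normal density $\varphi_2$. In particular $h(N)\ge-K$ for all $m\ge1$.

*Step 1: truncation.* Given $F$, the divergence of the law of $U$ from the product of two standard Cauchy laws is

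$$-h(N)-L+2\log\pi+2\,\mathbb E[\log(1+FN_1^2)\mid F]\le K(1+|L|).$$

Mutual information is at most the divergence from any product law, and divergence is convex. So for every event $\mathcal B$ determined by $F$,

$$\mathbb P(\mathcal B)\,I(U_1;U_2\mid Q,\mathcal B)\le K\,\mathbb E[\mathbf 1_{\mathcal B}(1+|L|)].\tag{5}$$

Taking the sure event proves the lemma when $\varepsilon$ is bounded away from zero. We may therefore assume that $\varepsilon$ is small.

Now let $\mathcal B=\{|L|>1/100\}$, whose probability is $O(\varepsilon^p)$ for every $p$. Replace $L$ by $L\mathbf 1_{\mathcal B^c}$. By (2) with $J=\mathbf 1_{\mathcal B}$, and by (5) before and after the replacement, the information changes by $O(\varepsilon^3)$. The quantity $\beta$ changes by at most $3\mathbb P(\mathcal B)$. By Hölder's inequality, $\kappa$ changes by $O(\varepsilon^3)$ in $L^2$. Hence we may assume $|L|\le1/100$, with the moment bounds unchanged.

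*Step 2: expansion of the conditional density.* Condition on $Q$. Rescaling $U$ affects neither measure of dependence, so we may center $L$, after which $|L|\le1/50$. Put $v=\mathrm{Var}(L\mid Q)$ and $\delta=\mathbb E[|L|^3\mid Q]^{1/3}+m^{-1/2}$.

Let $e_2(u)=u^2-1$ and $e_4(u)=u^4-6u^2+3$ be Hermite polynomials, and set

$$\Pi(t):=t^2-8t+8=e_4(x_1)+2e_2(x_1)e_2(x_2)+e_4(x_2).$$

Uniformly in $x$,

$$p_m(x)/\varphi_2(x)=1-\Pi(t)/(4m)+O\big(m^{-2}(1+t)^4\big).$$

For $t\le\sqrt m$ this is Taylor's formula. For larger $t$ it follows from $p_m\le e^2\varphi_2$. Taylor's formula in $L$ also gives

$$\frac{e^{-L}\varphi_2(e^{-L/2}x)}{\varphi_2(x)}=1+L\Big(\frac t2-1\Big)+\frac{L^2}2\Big(\frac{\Pi(t)}4+\frac t2-1\Big)+O\big(|L|^3e^{t/20}\big).$$

Let $q\varphi_2$ be the conditional density of $U$, namely $\mathbb E[e^{-L}p_m(e^{-L/2}x)\mid Q]$. The term linear in $L$ averages to zero, and the coefficient of $\Pi$ is $v/8-1/(4m)=\kappa/4$. Thus

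$$q(x)=1+w(x_1)+w(x_2)+\frac\kappa2\,e_2(x_1)e_2(x_2)+O(\delta^3e^{t/20}),\qquad w:=\frac{\kappa e_4+ve_2}4 .\tag{6}$$

Both $\kappa$ and $v$ are $O(\delta^2)$. Integrating out $x_2$, the marginal density relative to $N(0,1)$ is

$$q_1(x_1)=1+w(x_1)+O(\delta^3e^{x_1^2/20}).$$

*Step 3: evaluation.* Integrals and norms now refer to standard normal measure. For $u\ge-1$ we have $|(1+u)\log(1+u)-u-u^2/2|\le|u|^3$. The three nonconstant main terms of (6) are orthogonal, and $\|e_2\|_2^2=2$. The mutual information at the given value of $Q$ is therefore

$$\int q\log q-2\int q_1\log q_1=\tfrac12\|q-1\|_2^2-\|q_1-1\|_2^2+O(\delta^6)=\tfrac12\kappa^2+O(\delta^5).$$

Since $\|e_2\|_1^2=8/(\pi e)$, the total variation distance is

$$\tfrac12\|q-q_1\otimes q_1\|_1=\tfrac14|\kappa|\,\|e_2\|_1^2+O(\delta^3)=\tfrac2{\pi e}|\kappa|+O(\delta^3).$$

Finally, average over $Q$. Jensen's inequality gives $\mathbb E\delta^3\le K\varepsilon^{3/2}$ and $\mathbb E\delta^5\le K\varepsilon^{5/2}$. ∎

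**Remark 3.1.** The two terms of $\kappa$ have different sources. Uncertainty about the scale makes the squared coordinates positively dependent, while a fixed radius makes them negatively dependent. For the normal law the two effects cancel.

Each effect can occur alone. We call $Y$ *rigid* if $D<\infty$ and its $D$-dimensional extension has constant radius. We call $Y=Wg$ *$R$-flat* if $\log W$ is uniform on $[0,R]$.

**Lemma 3.3.** Let $m=D-c-2$.

(i) For rigid $Y$ and $m\ge1$, we have $\iota(c)=1/(2m^2)+O(m^{-5/2})$ and $\iota(c)\ge1/(Km^2)$. For $m=0$, we have $\iota(c)=\infty$.

(ii) For $R$-flat $Y$, we have $\liminf_{R\to\infty}\iota(c)\ge1/(Kc^2)$.

*Proof.* (i) Here $\iota(c)=I(N_1;N_2)$, which depends only on $m$. Lemma 3.2 with $c=m$ and $Q=F$ gives the expansion. Maxwell's theorem gives positivity for each $m$, and the lower bound follows. When $m=0$, the conditional law lies on a circle and is singular with respect to the product of its marginals.

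(ii) A fixed translation changes the uniform law on $[0,R]$ by $o(1)$ in total variation. Since $\log Q=2\log W+\log|g_C|^2$, the conditional law of $U$ given $Q$ converges in total variation, in probability, to the bivariate $t_c$ law. By lower semicontinuity and Fatou's lemma, the limit inferior is at least the mutual information of that law. Lemma 3.2 with constant $Q$ and $m=\infty$ evaluates it as $1/(2c^2)+O(c^{-5/2})$. It is positive for each $c$ by Maxwell's theorem. ∎

### 3.2 The Global Markov Property

We extend (1) by $\Phi(a,b,0):=\infty$ and $\Phi(a,b,\infty):=0$.

**Theorem 3.1.** Let $a,b,c\ge1$ and $a+b+c\le d\le D\le\infty$. Put

$$m:=D-a-b-c,\qquad \Phi^*:=\Phi(a,b,c)+\Phi(a,b,m),\qquad\Delta^*:=\sup_{\mathcal G_D}\Delta(a,b,c).$$

Then

$$\Phi^*/K\le\Delta^*\le K\Phi^*,\qquad\text{and}\qquad|\Delta^*-\Phi^*|\le K\ \text{ if }m\ge1 .\tag{7}$$

In particular, every transelliptical distribution and every $C$ separating $A$ from $B$ satisfy

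$$I(X_A;X_B\mid X_C)\le K\{\Phi(a,b,c)+\Phi(a,b,d-a-b-c)\}.$$

Along any sequence of sizes, $\Delta^*\to0$ if and only if $\min(a,b)=o(\min(c,m))$.

*Proof.* For $k\ge1$, compare the following sum with $\int_0^a\!\int_0^b(k+x+y)^{-2}\,dy\,dx=2\Phi(a,b,k)$. This gives

$$\Phi(a,b,k)\le\sum_{i=0}^{a-1}\sum_{j=0}^{b-1}\frac1{2(k+i+j)^2}\le\min\Big\{\Big(1+\frac2k\Big)^2\Phi(a,b,k),\ \Phi(a,b,k)+K\Big\}.\tag{8}$$

The term $\iota(c+i+j)$ in (3) leaves $m+(a-1-i)+(b-1-j)$ coordinates of the extension unused. Lemma 3.2 and (8) therefore give $\Delta^*\le K\Phi^*$. By Lemma 3.3, flat laws give $\Delta^*\ge\Phi(a,b,c)/K$ and the rigid law gives $\Delta^*\ge\Phi(a,b,m)/K$. This proves the first part of (7).

For the rest, assume $a\le b$. We have $2\Phi(a,b,k)=\log(1+x)$, where $x=ab/(k(a+b+k))$ lies between $a^2/(k(2a+k))$ and $a/k$. This proves the last assertion.

It remains to prove the additive bound, so let $m\ge1$. Let $\zeta$ be the radius of the extension, or $\zeta=W$ if $D=\infty$. Lemma 3.3(i), (8) and the convergence of $\sum_{i,j\ge0}(1+i+j)^{-5/2}$ give

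$$I(Y_A;Y_B\mid Y_C,\zeta)=\Phi(a,b,m)+O(1).$$

For $D=\infty$ this holds because the left side is zero. By (2),

$$\Delta(a,b,c)=\Phi(a,b,m)+I(\zeta;Y_A\mid Y_C)-I(\zeta;Y_A\mid Y_B,Y_C)+O(1).\tag{9}$$

Note also that $\Phi(a,b,c)=\frac12\log(1+a/c)+O(1)$.

Let $\Lambda_{k,l}$ be the logarithm of a $\mathrm{Beta}(k/2,l/2)$ variable, and let $\Lambda_{k,\infty}=\log\chi_k^2$. Its variance is $\psi'(k/2)-\psi'((k+l)/2)\le6/k$. If $l\ge\max(k,2)$, its density is log-concave and its variance is at least $1/k$. A log-concave density of variance $\sigma^2$ is bounded by $1/\sigma$, so in that case $h(\Lambda_{k,l})\ge-\frac12\log k$.

For the upper bound, put $T=\log(|Y_A|^2/|Y_C|^2)$. Its variance is at most $6/a+6/c$. Given $(\zeta,Y_C)$, it is a translate of $\Lambda_{a,b+m}$. The direction of $Y_A$ is independent of $(T,\zeta,Y_C)$, so

$$I(\zeta;Y_A\mid Y_C)\le h(T)-h(\Lambda_{a,b+m})\le\tfrac12\log(1+a/c)+K .$$

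With (9), this gives $\Delta^*\le\Phi^*+K$.

For the lower bound, a constant $\zeta$ suffices when $a\le c$. When $a>c$, let $\sqrt a\log\zeta^2$ be uniform on $\{1,\dots,J\}$ with $J$ large. Centering and rounding $\sqrt a\log|Y_A|^2$ estimates this integer with bounded mean squared error. Hence $H(\zeta\mid Y_A)\le K$, and similarly $H(\zeta\mid Y_B)\le K$. On the other hand, $h(\log|Y_C|^2)\le\log(J/\sqrt a)+K$ by the Gaussian bound on entropy. Therefore

$$H(\zeta\mid Y_C)=\log J-h(\log|Y_C|^2)+h(\Lambda_{c,D-c})\ge\tfrac12\log(a/c)-K .$$

The difference of the two informations in (9) is at least $H(\zeta\mid Y_C)-H(\zeta\mid Y_A)-H(\zeta\mid Y_B)$. Thus $\Delta^*\ge\Phi^*-K$. ∎

**Remark 3.2.** A small neighborhood need not screen off a variable, even approximately. Theorem 3.1 shows how to repair this. Enlarge the neighborhood of $j$ to size $c$ by adding arbitrary variables. Then $I(X_j;X_B\mid X_C)\le K(1/c+1/m)$, however large $B$ is.

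### 3.3 Conditioning on All Other Variables

For a missing edge $(j,k)$, put

$$I_d:=I(X_j;X_k\mid X_{\setminus\{j,k\}}),\qquad\beta_d:=\beta(X_j;X_k\mid X_{\setminus\{j,k\}}).$$

By Lemma 3.1, these depend only on $d$ and the radial law.

**Theorem 3.2.** Suppose $Y=Wg$ is a normal scale mixture and $d\ge4$.

(i) For every law of $W$,
$$\beta_d\le\frac{2}{\pi e\,(d-3)},\qquad I_d\le\frac K{d^2}.$$

(ii) If $W$ has a Lebesgue density that does not depend on $d$, then
$$d\,\beta_d\to\frac2{\pi e},\qquad d^2I_d\to\frac12 .$$
Moreover, $\Delta(a,b,c)/\Phi(a,b,c)\to1$ as $c\to\infty$, uniformly in $a$ and $b$.

*Proof.* (i) Take $c=d-2$ and $m=\infty$ in (4). Lemma 3.2 gives the bound on $I_d$.

Let $\phi_F$ be the $N(0,F)$ density, and let $F'$ be a conditionally independent copy of $F$ given $Q$. The conditional density of $U$ minus the product of its marginals equals

$$\tfrac12\,\mathbb E\big[(\phi_F-\phi_{F'})\otimes(\phi_F-\phi_{F'})\mid Q\big].$$

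The derivative of $\phi_F$ in $\log F$ has Lebesgue $L^1$ norm $\sqrt{2/(\pi e)}$. Hence

$$\beta_d\le\frac14\cdot\frac2{\pi e}\,\mathbb E(\log F-\log F')^2=\frac{\mathbb E\,\mathrm{Var}(\log F\mid Q)}{\pi e}\le\frac{\psi'(c/2)}{\pi e}.$$

The inequality $\psi'(x)\le1/(x-1/2)$ finishes the proof of (i).

(ii) We have $\log(Q/c)=2\log W-\log F$, where $\log F$ is independent of $W$ and tends to zero in probability as $c\to\infty$. Translation is continuous in $L^1$. So the joint law of $(F,Q)$ is within $o(1)$ of the product of its marginals in total variation.

The variable $\sqrt{c/2}\,\log F$ has bounded moments of every order, and its variance tends to one. Its conditional variance given $Q$ therefore tends to one in $L^2$. That is, $c\kappa\to1$ in $L^2$. Lemma 3.2 now gives $c^2\iota(c)\to1/2$ and the limit of $d\beta_d$. The last claim follows from (3) and (8). ∎

For a general radial variable, the answer depends on its behavior at the relative scale $1/d$. We write $\mathrm{TV}$ of two random variables for the distance between their laws.

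**Theorem 3.3.** For each $d$, let $\xi_d$ be an arbitrary radial variable. Then $\beta_d\to0$ if and only if

$$\sup_{0\le t\le1/d}\mathrm{TV}(\xi_d,\ e^t\xi_d)\to0 .\tag{10}$$

*Proof.* Let $c=d-2$, and define $Q$ and $U$ as before. Let $P_d$ be the conditional law of $U$ given $Q$. Its mean $\mathbb EP_d$ is the bivariate $t_c$ law, which tends to $\gamma:=N_2(0,I)$ in total variation.

*Step 1: $\beta_d\to0$ if and only if $\mathbb E\,\mathrm{TV}(P_d,\gamma)\to0$.* The "if" part holds because $\gamma$ is a product measure.

Conversely, suppose $\beta_d\to0$. The random measures $P_d$ form a tight sequence because their means converge. Every subsequential limit is almost surely rotation invariant and a product measure. By Maxwell's theorem it is $N_2(0,\sigma^2I)$ for a random $\sigma\ge0$. Its mean is $\gamma$, which forces $\sigma=1$. Thus $P_d\to\gamma$ weakly, in probability.

Under $P_d$, the variable $U_1$ is symmetric and $\log|U_1|=\log|U|+\log|\cos\theta|$, with $\theta$ uniform and independent of $|U|$. Convolution with a fixed density turns weak convergence into convergence in total variation. So the marginals of $P_d$ converge to $N(0,1)$ in total variation, in probability. Since $\beta_d\to0$, we get $\mathbb E\,\mathrm{TV}(P_d,\gamma)\to0$.

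*Step 2: reduction to translations.* By Step 1, $\beta_d\to0$ is equivalent to $\alpha_d:=\mathbb E\,\mathrm{TV}(P_d,\mathbb EP_d)\to0$.

The ratio $Q/\xi_d^2$ has the $\mathrm{Beta}(c/2,1)$ law. Hence $T:=\frac c2\log(\xi_d^2/Q)$ is standard exponential and independent of $\eta:=c\log\xi_d$. We have $\frac c2\log Q=\eta-T$ and $|U|^2=c(e^{2T/c}-1)$, and the direction of $U$ is independent of both. So $\alpha_d$ is the distance between the law of $(T,\eta-T)$ and the product of its marginals.

Put $\omega(t)=\mathrm{TV}(\eta,\eta+t)$, and let $T'$ be an independent copy of $T$. Convexity and the triangle inequality give

$$\alpha_d\le\mathbb E\,\omega(T-T')\le2\alpha_d .$$

The function $\omega$ is even and subadditive. Write $\omega^*=\sup_{0\le t\le1}\omega(t)$. Then $\omega(t)\le(1+|t|)\,\omega^*$. Averaging $\omega(t)\le\omega(u)+\omega(t-u)$ over $u\in[0,1]$ gives $\omega^*\le3\int_0^1\omega$. Since $|T-T'|$ is standard exponential,

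$$\frac{\omega^*}{3e}\le\mathbb E\,\omega(T-T')\le2\omega^* .$$

Thus $\alpha_d\to0$ if and only if $\omega^*\to0$. By subadditivity, this is equivalent to (10). ∎

We can now compare whole samples with exactly conditionally independent ones.

**Corollary 3.1.** If $C$ separates $A$ from $B$ and the law of $Y$ lies in $\mathcal G_D$, then $\mathrm{TV}(P^{\otimes n},\tilde P^{\otimes n})\le K\sqrt{n\Phi^*}$. For a missing edge given all other variables, under the assumption of Theorem 3.2(ii) and with $d\to\infty$, this distance tends to $0$ if $n/d^2\to0$ and to $1$ if $n/d^2\to\infty$.

*Proof.* The upper bounds follow from Pinsker's inequality. For the last claim, take an event whose probabilities under $P$ and $\tilde P$ differ by $\beta_d$. Hoeffding's inequality for its empirical frequency shows that the distance is at least $1-2e^{-n\beta_d^2/2}$. ∎

## 4 Rank-based Estimation of Conditional Dependence

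### 4.1 A Nonparametric Edge Strength

Following Linfoot [15], we put information on the scale of a correlation:

$$r(j,k\mid C):=\big(1-e^{-2I(X_j;X_k\mid X_C)}\big)^{1/2}.$$

**Definition 4.1.** Fix an integer $0\le\ell<d-2$. The *edge strength* $r_{jk}$ is the lower median of $r(j,k\mid C)$ over all sets $C$ that contain every index except $j$, $k$ and $\ell$ others.

This definition applies to any distribution and involves no latent variables. For $\ell=0$, the pairs with $r_{jk}>0$ form the usual conditional independence graph.

**Lemma 4.1.** If $G$ has maximum degree at most $s$ and $4s\ell<d-2$, then

$$r_{jk}^2=\Gamma_{jk}^2+(1-\Gamma_{jk}^2)\big(1-e^{-2\iota(d-2-\ell)}\big).$$

*Proof.* The omitted set contains a neighbor of $j$ or $k$ in a fraction at most $2s\ell/(d-2)<1/2$ of the cases. In every other case, the Schur complement formula shows that marginalization leaves the $\{j,k\}$ block of $\Theta$ unchanged. Then $I_\Sigma(j;k\mid C)=-\frac12\log(1-\Gamma_{jk}^2)$, and Lemma 3.1 gives the stated value for a strict majority of the sets $C$. ∎

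### 4.2 The Estimator

We use the procedure of [16]. Given $n$ independent observations, let $\hat\tau_{jk}$ be Kendall's tau. Let $\hat S$ have unit diagonal and off-diagonal entries $\sin(\pi\hat\tau_{jk}/2)$. The CLIME estimator [4] is

$$\hat\Theta\in\arg\min\Big\{\sum_{j,k}|\Omega_{jk}|:\ \|\hat S\Omega-I\|_{\max}\le\lambda\Big\},$$

with $\hat\Theta=I$ if the program is infeasible. For $j<k$, we estimate $r_{jk}$ by

$$\hat r_{jk}:=\min\Big\{1,\ \frac{|\hat\Theta_{jk}|}{\sqrt{\max(\hat\Theta_{jj},1)\max(\hat\Theta_{kk},1)}}\Big\}.$$

Neither the radial law nor the transformations are estimated.

## 5 Minimax Properties

Let $\mathcal P(s,M,D)$ consist of the transelliptical distributions whose graph has maximum degree at most $s$, whose spherical law lies in $\mathcal G_D$, and for which $\|\Theta\|_{L_1}:=\max_j\sum_k|\Theta_{jk}|\le M$.

**Theorem 5.1.** Let $d\ge4$, $n\ge\log d$, $s\ge1$, $M\ge2$ and $0\le\ell<(d-2)/(4s)$. Put $m:=\ell+D-d$.

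(i) Take $\lambda=10M\sqrt{(\log d)/n}$. For every distribution in $\mathcal P(s,M,D)$, with probability at least $1-d^{-4}$,

$$\max_{j<k}|\hat r_{jk}-r_{jk}|\le40M^2\sqrt{\frac{\log d}n}+K\Big(\frac1d+\frac1{m+1}\Big).$$

(ii) Every estimator $\tilde r$, whether or not it is based on ranks, satisfies

$$\sup_{\mathcal P(s,M,D)}\mathbb E\max_{j<k}|\tilde r_{jk}-r_{jk}|\ge\frac1K\Big(\sqrt{\frac{\log d}n}+\frac1d+\frac1{m+1}\Big).$$

Hence $\hat r$ attains the minimax rate for fixed $M$.

*Proof.* (i) The bound on $\hat\Theta$ follows the argument of [4, 16]. The population Kendall's tau satisfies $\Sigma_{jk}=\sin(\pi\tau_{jk}/2)$ [14]. Hoeffding's inequality for U-statistics [12] gives

$$\mathbb P(|\hat\tau_{jk}-\tau_{jk}|>t)\le2e^{-\lfloor n/2\rfloor t^2/2}.$$

Take $t=6\sqrt{(\log d)/n}$. A union bound shows that $\|\hat S-\Sigma\|_{\max}\le\lambda/M$ with probability at least $1-d^{-4}$.

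On this event $\Theta$ is feasible. The program separates over columns, so each column of $\hat\Theta$ has $\ell_1$ norm at most $M$. The identity

$$\hat\Theta-\Theta=\Theta\{(\Sigma-\hat S)\hat\Theta+(\hat S\hat\Theta-I)\}$$

then gives $\|\hat\Theta-\Theta\|_{\max}\le2M\lambda$.

On $y,z\ge1$, the function $\min\{1,|x|/\sqrt{yz}\}$ is 2-Lipschitz in the maximum norm. Since $\Theta_{jj}\ge1$, we get $\big|\hat r_{jk}-|\Gamma_{jk}|\big|\le4M\lambda$. Finally, put $c=d-2-\ell$, so that $c\ge3d/8$. Lemmas 4.1 and 3.2 give

$$0\le r_{jk}-|\Gamma_{jk}|\le\min\{1,\sqrt{2\iota(c)}\}\le K\Big(\frac1d+\frac1{m+1}\Big).$$

(ii) We bound the risk below by each term separately.

For the first term, consider the $\binom d2$ Gaussian laws with a single nonzero correlation $\rho=\frac12\sqrt{(\log d)/n}$. They have $\|\Theta\|_{L_1}\le2$, and their arrays $(r_{jk})$ are at mutual distance $\rho$. Each $n$-sample has divergence at most $n\rho^2=(\log d)/4$ from the standard normal sample. Fano's inequality gives a risk of at least $\rho/K$.

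For the other terms, take $\Sigma=I$, identity transformations and $Y=WY^\circ$, with $W$ independent of $Y^\circ$. Let $\nu_R$ be the uniform law on $[0,R]$. Let $\hat\nu_R$ be the empirical measure of $8n^2$ independent draws from $\nu_R$. Consider three priors on the distribution:

1. $Y^\circ$ is standard normal and $\log W\sim\hat\nu_R$.
2. $Y^\circ$ is standard normal and $\log W\sim\nu_R$.
3. $Y^\circ$ is rigid and $\log W\sim\hat\nu_R$. This prior is used only when $D<\infty$.

Under priors 1 and 3, the $n$ observations select distinct atoms except with probability at most $1/16$. Given that they do, the values of $\log W$ are independent with law $\nu_R$. Adding $\log|Y^\circ|$ changes $\nu_R$ by $o(1)$ in total variation as $R\to\infty$. A spherical law is determined by its radial law, so the three marginal laws of the sample are within $1/8+o(1)$ of one another.

As $R\to\infty$, the smallest gap between the atoms of $\hat\nu_R$ tends to infinity in probability. The atom can then be identified from $|Y_C|$ with vanishing error. By Fano's inequality, $H(W\mid Y_C)\to0$ in prior probability. By (2), $\iota(c)$ approaches its value for constant $W$.

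Hence $r_{12}\to0$ under prior 1. By Lemmas 3.3 and 4.1, for large $R$ we have $r_{12}\ge1/(Kd)$ under prior 2. Under prior 3 we have $r_{12}\ge1/(K(m+1))$ with probability tending to one.

Any test between two of the priors has error probabilities summing to at least $7/8-o(1)$. Thresholding $\tilde r_{12}$ at half the separation gives such a test. This yields the lower bounds $1/(Kd)$ and $1/(K(m+1))$. ∎

**Remark 5.1.** Three cases are worth stating for fixed $M$.

- For normal scale mixtures with $\ell=0$, the minimax rate is $\sqrt{(\log d)/n}+1/d$.
- For the entire family with $s\le d$ and $\ell=\lfloor(d-3)/(4s)\rfloor$, it is $\sqrt{(\log d)/n}+s/d$. This is the parametric rate whenever $n\le(d/s)^2\log d$.
- For the entire family with $\ell=0$, no estimator is uniformly consistent.

The radial variables in all our lower bounds have finite moments of every order. These bounds therefore also hold under the assumption $\mathbb E\xi^2<\infty$ of [16].

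## 6 Examples

**The multivariate $t$.** Given $c$ coordinates of a $t_\nu$ vector, two further coordinates follow a scaled $t_{\nu+c}$ law. Thus $\iota(c)$ is the mutual information of that law, for which a closed form is known [10]. Theorem 3.2 shows that its leading term $1/(2c^2)$ is shared by every fixed mixing density. If the graph has $o(d^2)$ edges, the values $I_d$ summed over all missing edges tend to $1/4$.

**The uniform law on an ellipsoid.** Let $\xi$ be constant, so that $Z$ is a linear image of the uniform law on a sphere. Condition (10) fails and $I_d=\infty$. Leaving $m$ variables out of a separating set reduces the information at a missing edge to $1/(2m^2)+O(m^{-5/2})$, whatever the value of $d$.

**The dimensions of the equities study.** The stock data in [16] have $d=452$ and $n=1257$. Under any transformed normal scale mixture, Theorem 3.2 places every missing edge within $5.3\times10^{-4}$ of conditional independence in total variation. For comparison, $n^{-1/2}\approx0.028$.

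## 7 Discussion and Comparison with Related Work

The closest work is that of Rossell and Zwiernik [19], who study the meaning of a zero partial correlation in elliptical and transelliptical models. They show that it forces certain conditional covariances to vanish exactly, in every dimension. Our statements are approximate, but they cover all functions of the variables and all separations, and they are sharp over the radial law. Barber and Kolar [3] construct confidence intervals for the latent entries $\Theta_{jk}$. Lemma 4.1 relates the normalized entries to the conditional dependence of the observed variables.

For scale mixtures, exact conditional independence given the hidden scale is the basis of the method of Finegold and Drton [9]. It is natural to expect that many coordinates nearly reveal that scale. Our constant $1/2$ agrees with a formal second difference of the information asymptotics of Clarke and Barron [6], although their error term does not permit differencing. The squared posterior variance in Lemma 3.2 parallels the second derivative of mutual information in the Gaussian channel [11]. Its limit for absolutely continuous scales parallels the MMSE dimension of Wu and Verdú [22].

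The hidden scale does not explain Theorem 3.1 for general radial laws. The finite de Finetti theorem of Diaconis and Freedman [7] approximates $k$ coordinates by a normal scale mixture with error $O(k/d)$. In contrast, our bound for a pair tends to zero when all but $m$ coordinates are used and $m\to\infty$ arbitrarily slowly. Chain rule arguments of the correlation rounding type [18] bound the conditional information of discrete variables by an entropy divided by $c$. Here the order is $c^{-2}+m^{-2}$, and no entropy bound is assumed.

Our results do not say that a transelliptical law is close to a single law that is Markov to $G$. The approximating law $\tilde P$ depends on the triple $(A,B,C)$, and small separators can leave substantial dependence. Theorem 3.1 determines exactly which sizes of separation remain valid asymptotically over the whole family.

## References

[1] R. B. Arellano-Valle, J. E. Contreras-Reyes and M. G. Genton. Shannon entropy and mutual information for multivariate skew-elliptical distributions. *Scand. J. Statist.*, 40, 2013.

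[2] K. Baba, R. Shibata and M. Sibuya. Partial correlation and conditional correlation as measures of conditional independence. *Aust. N. Z. J. Stat.*, 46, 2004.

[3] R. F. Barber and M. Kolar. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.*, 46, 2018.

[4] T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.*, 106, 2011.

[5] R. S. Calsaverini and R. Vicente. An information-theoretic approach to statistical dependence: Copula information. *Europhys. Lett.*, 88, 2009.

[6] B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory*, 36, 1990.

[7] P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, 23, 1987.

[8] K.-T. Fang, S. Kotz and K. W. Ng. *Symmetric Multivariate and Related Distributions*. Chapman and Hall, 1990.

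[9] M. Finegold and M. Drton. Robust graphical modeling of gene networks using classical and alternative $t$-distributions. *Ann. Appl. Stat.*, 5, 2011.

[10] J.-L. Guerrero-Cusumano. A measure of total variability for the multivariate $t$ distribution with applications to finance. *Inform. Sci.*, 92, 1996.

[11] D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inform. Theory*, 57, 2011.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[13] D. Kelker. Distribution theory of spherical distributions and a location-scale parameter generalization. *Sankhyā A*, 32, 1970.

[14] F. Lindskog, A. McNeil and U. Schmock. Kendall's tau for elliptical distributions. In *Credit Risk*, Physica-Verlag, 2003.

[15] E. H. Linfoot. An informational measure of correlation. *Information and Control*, 1, 1957.

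[16] H. Liu, F. Han and C.-H. Zhang. Transelliptical graphical models. In *Advances in Neural Information Processing Systems 25*, 2012.

[17] H. Liu, J. Lafferty and L. Wasserman. The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.*, 10, 2009.

[18] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[19] D. Rossell and P. Zwiernik. Dependence in elliptical partial correlation graphs. *Electron. J. Stat.*, 15, 2021.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009. (Fano's inequality and the method of two priors used in Section 5.)

[21] D. Vogel and R. Fried. Elliptical graphical modelling. *Biometrika*, 98, 2011.

[22] Y. Wu and S. Verdú. MMSE dimension. *IEEE Trans. Inform. Theory*, 57, 2011.
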